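# Fair Traffic Signal Control Without Virtual Queues: Lossless Timetables and Net-Free Parity Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fair signal controller must give every traffic movement a prescribed fraction of green rounds. Online controllers usually enforce this with virtual queues. We ask when the queues can be replaced, at no cost, by a timetable that reserves green rounds before any traffic is seen. For one intersection with nonnegative rewards that add over movements, we give a complete answer. Every feasible requirement has a lossless timetable if and only if the phases are determined by pairwise conflicts and the conflict graph is a parity graph with no induced net. In that case, one reserved interval per movement suffices. Otherwise, some requirement forces every timetable to lose at least 1/6 per round for some 0/1 rewards. With $n$ movements, the fraction of the optimal reward that a timetable can guarantee is $(1+o(1))/n$ in the worst case. Reservations can be increased repeatedly without ever being moved exactly when, in addition, the conflict graph has no induced bull. The standard eight-phase intersection always has lossless timetables, and any ninth two-movement phase destroys this property.

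**Index Terms**—Traffic signal control, Fairness, Contextual bandit, Parity graph, Online multicoloring

## 1 Introduction

A signal controller that only maximizes traffic flow can leave a quiet lane waiting indefinitely. To prevent this, Shao et al. [1] require each movement $s$ to be green in at least a fraction $f_s$ of the rounds. Their algorithm, FCTSC, adds virtual queue lengths to a bandit index weighted by a parameter $\eta$. Its benchmark solves the fairness-constrained reward maximization problem anew in every round. With $n$ movements and $T$ rounds, the stated regret bound is $nT/(2\eta)+O(\sqrt T\log T)$. Fairness holds in the long run, and the bound on the virtual queues grows linearly in $\eta$.

A simpler design reserves rounds for each movement in advance and lets the controller choose any phase containing the reserved movements. Fairness can then be checked by reading the timetable, and it survives faulty sensors and poor learning.

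The difficulty is that phases overlap. Reserving two movements together may be best under one traffic pattern, while reserving them apart is best under another. The benchmark can rearrange its reservations after seeing the traffic, and a timetable cannot. We therefore ask: *at which intersections is one timetable optimal for all traffic patterns at once?*

We study a single intersection with nonnegative additive rewards. Our contributions are as follows:

- We prove that lossless timetables exist for all feasible requirements exactly when the compatible sets of movements are the stable sets of a net-free parity graph (Theorem 1). Otherwise, for some requirement, every controller that is fair on all sample paths and ignores past traffic has linear regret (Corollary 1).
- We construct the timetables in polynomial time. If the requirements are multiples of $1/L$, they are met in every window of $L$ rounds. A linear bandit run on top has $O(\sqrt T\log T)$ regret for contexts fixed in advance. A queue-based rule run on top achieves the full fair capacity (Theorem 2).
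- We determine the worst-case price of using a timetable, including the leading constant (Theorem 3).
- We characterize the intersections at which requirements can be raised repeatedly without moving a reservation. This also identifies all graphs that can be multicolored online with a known optimal palette (Theorem 4).

## 2 Related Works

Li, Liu and Ji [2] used virtual queues to enforce minimum selection fractions in combinatorial bandits, and [1] applies this technique to signal phases. When each round serves exactly one arm, Patil et al. [3] obtain fairness at all times with any learner, and Claure et al. [4] use prescheduled slots. That setting corresponds to a complete conflict graph, where reservations cannot overlap. In traffic engineering, assigning arcs of a cycle to movements goes back to Stoffers [5]. Max-pressure control [6], [7] has cyclic variants that guarantee minimum service, reviewed in [8].

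The closest mathematical work concerns online multicoloring. Christ, Favrholdt and Larsen [9], extending an earlier algorithm for paths, color bipartite graphs optimally when the palette is known. One side takes colors from the bottom and the other from the top. Their lower bounds for hexagonal graphs use two vertices joined by paths of lengths two and three. We use both ideas. Preissmann's locally perfect colorings [10] are optimal on all neighborhoods at once, which is analogous to our requirement for rewards on a single movement. Parity graphs were studied by Burlet and Uhry [11], and we rely on their split decomposition [12]–[14].

The new ingredients here are the treatment of cliques, the net and bull obstructions, and the resulting exact characterizations. To our knowledge, neither characterization has appeared before.

## 3 System Overview and Problem

### 3.1 System Overview

Let $S$ be a set of $n$ movements and $\mathcal A\subseteq 2^S$ the set of phases. Every movement belongs to some phase. A set of movements is *compatible* if it lies in a phase. The feasibility region $\mathcal C$ is the convex hull of the indicator vectors of compatible sets. If $x\in\mathcal C$ and $0\le x'\le x$, then $x'\in\mathcal C$.

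The *conflict graph* $G$ joins two movements when no phase contains both. We call $\mathcal A$ *conflict-determined* if every stable set of $G$ is compatible.

In round $t$, phase $a$ has mean reward

$$\mu_t(a)=c_t+w_t(a),\qquad w_t(a)=\sum_{s\in a}w_{t,s},\qquad w_t\ge0. \tag{1}$$

The negative pressure used in [1] has this form when each movement's discharge does not depend on the other green movements. Discharging $d$ vehicles lowers the difference between incoming and outgoing vehicles by $2d$. The learning model of [1] also permits non-additive rewards, which we discuss in Section 6.

For a requirement $f\in\mathcal C$, the per-round benchmark of [1, Eqs. (34)–(37)] is $c_t+V(w_t,f)$, where

$$V(w,f)=\max\{w\cdot x:\ x\in\mathcal C,\ x\ge f\}. \tag{2}$$

Regret is the sum of these benchmark values minus the expected total reward.

### 3.2 Timetables and Problem Formulation

If a compatible set $R$ is reserved, the best available reward, apart from $c_t$, is

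$$v(w,R)=\max\{w(a):\ R\subseteq a\in\mathcal A\}.$$

**Definition 1 (Timetable).** A *timetable* for $f$ is a distribution on compatible sets $R$ with $\Pr(s\in R)\ge f_s$ for all $s$. Its *loss* at $w$ is $V(w,f)-\mathbb E\,v(w,R)$, which is nonnegative. It is *lossless* if its loss is zero for every $w\ge0$.

**Definition 2 (Plan).** A *plan* for $x\in[0,1]^S$ assigns to each movement $s$ a set $I_s\subseteq[0,1)$ of length $x_s$. Each $I_s$ is a finite union of half-open intervals, and $\{s:\theta\in I_s\}$ must be compatible for every $\theta$. The plan *extends* $(T_s)$ if $I_s\supseteq T_s$ for all $s$.

We view $[0,1)$ as a circle. A plan $(T_s)$ gives the timetable $R(\theta)=\{s:\theta\in T_s\}$ with $\theta$ uniform.

A graph is a *parity graph* if any two induced paths with the same ends have lengths of the same parity. The *net* is a triangle with a pendant vertex attached at each corner. The *bull* is a triangle with pendant vertices at two corners.

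**Definition 3 (Parity Condition).** $\mathcal A$ satisfies the *parity condition* if it is conflict-determined and $G$ is a parity graph with no induced net.

## 4 The RTSC Algorithm

Assume the parity condition. Our algorithm, Reservation-based Traffic Signal Control (RTSC), decomposes $G$, places one arc per movement, and cycles through the resulting plan. Components of $G$ are treated separately, and an isolated movement receives $[0,f_s)$. So let $G$ be connected with at least two vertices.

Firstly, we use the following known decomposition, stated in the language of [14].

**Fact 1 ([12], [13]).** For a connected parity graph $G$, one can compute in polynomial time a tree whose leaves are the vertices of $G$, with these properties. Each internal node $u$ carries a connected graph $G_u$, bipartite or complete, whose vertices are the tree edges at $u$. Two leaves are adjacent in $G$ exactly when, at every internal node $u$ on the path between them, the two path edges are adjacent in $G_u$.

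Call $u$ a *clique node* if $G_u$ is complete with at least three vertices, and a *bipartite node* otherwise. A *branch* $X$ is the set of leaves on one side of a tree edge. Its *frontier* $F(X)$ consists of its vertices that have a neighbor outside $X$. The branch is *shallow* if $F(X)=X$ and *deep* otherwise. Fact 1 and connectivity give:

- **(B1)** Let $X,Y$ be distinct branches hanging from $u$. If their tree edges are adjacent in $G_u$, then $F(X)$ is completely joined to $F(Y)$. There are no other edges between $X$ and $Y$.
- **(B2)** Frontiers are nonempty, and a deep branch $X$ has an edge between $F(X)$ and $X\setminus F(X)$.
- **(B3)** A branch containing a deep branch is deep.

Secondly, we choose a root. If some tree edge has two deep sides, subdivide it by a node carrying $K_2$ and take that node. Otherwise, direct every edge toward a shallow side, with leaf edges directed toward their leaves. Take a source of this orientation, which is an internal node.

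Thirdly, we place arcs from the leaves upward. Write $\omega_x(Y)$ for the largest $x$-weight of a clique in $Y$. A reflection sends $[a,b)$ to $[1-b,1-a)$. For the online part, assume that $Lf$ is integral for some positive integer $L$.

**Algorithm 1: RTSC**

*Offline:*

1. At a leaf $s$, set $T_s=[0,f_s)$.
2. At a bipartite node, reflect the arcs of all children in the color class of the parent edge. At the root, use either class.
3. At a clique node, list the child branches $X_1,\dots,X_k$ with any deep one last. Put $\varphi_i=\omega_f(F(X_i))$, and rotate the arcs of $X_i$ by $\Phi_i=\sum_{j<i}\varphi_j$.

*Online:*

4. Draw $U$ uniformly from $\{0,\dots,L-1\}$.
5. In round $t$, reserve $R_t=R\big(((U+t)\bmod L)/L\big)$ and let any decision rule choose a phase containing $R_t$.

The weights $\varphi_i$ are computed in the same pass. By (B1), the frontier weight at a clique node is the sum of its children's frontier weights. At a bipartite node, it is the maximum over the children adjacent to the parent edge. Only rotations and reflections are applied, so each $T_s$ remains a single arc.

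## 5 Theoretical Analysis

### 5.1 Losslessness Analysis

**Lemma 1.** If a plan for $f$ extends to a plan for every $x\in\mathcal C$ with $x\ge f$, then its timetable is lossless.

*Proof.* Let $x$ attain $V(w,f)$, and let $(I_s)$ be an extension for $x$. The set $\{s:\theta\in I_s\}$ is compatible and contains $R(\theta)$, so its $w$-weight is at most $v(w,R(\theta))$. Integrating gives $w\cdot x\le\mathbb E\,v(w,R)$. □

**Lemma 2.** If the connected parity graph $G$ is net-free, every clique node has at most one deep child. If $G$ is bull-free, no clique node has a deep child.

*Proof.* If the root was chosen as a source, all branches below it are shallow by (B3).

Otherwise, the branch on the parent side of each clique node contains a deep side of the subdivided edge, so it is deep. Suppose that the node has two deep children. In each of its three deep branches $X_i$, use (B2) to choose an edge $b_is_i$ with $b_i\in F(X_i)$ and $s_i\in X_i\setminus F(X_i)$. By (B1), these six vertices induce a net.

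If the node has one deep child, take such edges in its two deep branches and a frontier vertex of a third branch. These five vertices induce a bull. □

The next lemma is the main step. Let $X_u$ be the set of leaves below $u$. At the root, put $F(X_u)=\emptyset$.

**Lemma 3.** Assume the parity condition, and let $f\le x\in\mathcal C$. For every node $u$, the arcs built for $X_u$ extend to a plan for $x$ on $G[X_u]$ such that

$$I_s\subseteq\big[0,\omega_x(F(X_u))\big)\qquad\text{for all }s\in F(X_u). \tag{3}$$

*Proof.* We use induction on the tree. At a leaf, take $I_s=[0,x_s)$.

At an internal node, take such plans for the child branches $X_1,\dots,X_k$, and put $\kappa_i=\omega_x(F(X_i))$. By (B1), it suffices to preserve each child's plan and keep joined frontiers apart. Every clique of $G$ has $x$-weight at most 1.

*Bipartite node.* Reflect the same children as in Step 2. If the frontiers of $X_i$ and $X_j$ are joined, exactly one of them is reflected. They therefore occupy subsets of, say, $[0,\kappa_i)$ and $[1-\kappa_j,1)$. These are disjoint, since cliques in the two frontiers combine into one clique and hence $\kappa_i+\kappa_j\le1$.

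A child contributing to $F(X_u)$ is adjacent to the parent edge. It is thus unreflected and has $\kappa_i\le\omega_x(F(X_u))$. This proves (3).

*Clique node.* All child frontiers are joined, so $\sum_i\kappa_i\le1$. Rotate the whole plan of $X_k$ by $\Phi_k$. Its frontier then lies in $[\Phi_k,\Phi_k+\kappa_k)$.

For $i<k$, the branch $X_i$ is shallow by Lemma 2, so its entire plan lies in $[0,\kappa_i)$. Its reserved arcs lie in $[0,\varphi_i)$, by the induction hypothesis with $x=f$. We cut this plan into two pieces:

- Translate $[0,\varphi_i)$ to $[\Phi_i,\Phi_{i+1})$, as Step 3 did.
- Translate the remainders $[\varphi_i,\kappa_i)$, for $i<k$, to consecutive intervals starting at $\Phi_k+\kappa_k$.

The last interval ends at

$$\Phi_k+\kappa_k+\sum_{i<k}(\kappa_i-\varphi_i)=\sum_{i\le k}\kappa_i\le1.$$

Each child's plan has been moved by an injective, length-preserving map that agrees with Step 3 on its reserved arcs. Different frontiers occupy disjoint parts of $[0,\sum_i\kappa_i)$. For a non-root node, $\sum_i\kappa_i=\omega_x(F(X_u))$, which proves (3). □

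**Theorem 1.** Consider rewards of the form (1).

(a) If $\mathcal A$ satisfies the parity condition, every $f\in\mathcal C$ has a lossless timetable with one arc per movement, computable in polynomial time.

(b) Otherwise, there are $f\in\mathcal C$ and a set $W\subseteq\{0,1\}^S$ of two or three reward vectors such that every timetable for $f$ has average loss at least $1/6$ over $W$.

*Proof.* Part (a) follows from Lemmas 1 and 3.

For (b), we first record a counting inequality. Suppose that $s_1,s_2,s_3$ are each reserved with probability at least $1/2$, and let $Z$ count how many of them are reserved. Since $\binom Z2\ge Z-1$,

$$\sum_{i<j}\Pr(s_i,s_j\in R)\ge\mathbb EZ-1\ge\tfrac12. \tag{4}$$

Below, unspecified coordinates are zero and $\{i,j,l\}=\{1,2,3\}$. Each case exhibits vectors of $\mathcal C$ that dominate $f$, so $f\in\mathcal C$.

*Case 1: $\mathcal A$ is not conflict-determined.* Let $K$ be a minimal incompatible stable set. Then $|K|\ge3$. Put $f=1/2$ on three members $s_1,s_2,s_3$ of $K$ and $f=1$ on its other members.

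Let $w^l$ be the indicator of $s_l$. Averaging the compatible sets $K\setminus\{s_i\}$ and $K\setminus\{s_j\}$ gives $V(w^l,f)=1$. Almost surely, $R$ contains $K\setminus\{s_1,s_2,s_3\}$. If it also contains $s_i$ and $s_j$, then $v(w^l,R)=0$. By (4), the three losses sum to at least $1/2$.

In the remaining cases, all stable sets are compatible.

*Case 2: $G$ has an induced net.* Let its triangle be $b_1b_2b_3$, with $s_i$ pendant at $b_i$. Put $f=1/2$ on $s_1,s_2,s_3$, and let $w^l$ be the indicator of $\{b_i,b_j\}$.

Averaging $\{b_i,s_j,s_l\}$ and $\{b_j,s_i,s_l\}$ gives $V(w^l,f)\ge1$. On the other hand,

$$v(w^l,R)\le1-\mathbf 1[s_i,s_j\in R].$$

By (4), the three losses again sum to at least $1/2$.

*Case 3: $G$ is not a parity graph.* Take vertices $s,s'$ joined by induced paths with $2k-1$ and $2m$ interior vertices. They are nonadjacent, so $k,m\ge1$. Put $f_s=f_{s'}=1/2$, and let $w,w'$ be the indicators of the two interiors.

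Averaging the two color classes of each path gives $V(w,f)\ge k-\frac12$ and $V(w',f)\ge m$. The only stable $k$-set in the first interior contains both of its end vertices. Deleting both end vertices of the second interior leaves stability number $m-1$. Hence

$$v(w,R)\le k-\mathbf 1[s\in R\text{ or }s'\in R],\qquad v(w',R)\le m-\mathbf 1[s,s'\in R].$$

The two losses sum to at least $\Pr(s\in R)+\Pr(s'\in R)-\frac12\ge\frac12$. □

The obstruction persists strictly inside $\mathcal C$, where the requirements of [1] lie. Replace $f$ by $(1-\varepsilon)f+\varepsilon f^\circ$ with $f^\circ$ interior. The benchmark remains at least $(1-\varepsilon)V(w,f)$. As $\varepsilon\to0$, every limit point of timetables for these requirements is a timetable for $f$. The average loss is therefore at least $1/6-o(1)$.

### 5.2 Fairness, Regret and Throughput

Call a controller *queue-free* if it chooses $a_t=\pi_t(\xi,w_t)$ from the clock, a random seed $\xi$ and the current rewards alone. Call it *surely fair* if, for every seed and every reward sequence, each movement $s$ is green with lower limiting frequency at least $f_s$.

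**Corollary 1.** The parity condition holds if and only if every $f\in\mathcal C$ admits a surely fair, queue-free controller with $o(T)$ regret on every fixed reward sequence in $[0,1]^S$. If the condition holds, zero regret is attainable. If it fails, then for some $f$ every surely fair, queue-free controller has $\limsup_T\mathrm{Regret}/T\ge1/6$ on some constant 0/1 sequence.

*Proof.* Under the parity condition, take $\xi$ uniform on the circle and $\alpha$ irrational. Play the best phase containing $R(\xi+t\alpha)$. Equidistribution gives sure fairness. Each $\xi+t\alpha$ is uniform, so Theorem 1(a) gives zero regret.

Otherwise, take $f$ and $W$ from Theorem 1(b), and put $R_t(\xi)=\bigcap_{w\in W}\pi_t(\xi,w)$. Fix $\xi$ and $s$. In each round, supply a vector $w\in W$ for which $s$ is red, whenever one exists. On this sequence, $s$ is green exactly when $s\in R_t(\xi)$. Sure fairness thus forces these rounds to have lower frequency at least $f_s$.

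Let $\lambda_T$ be the law of $R_\tau(\xi)$ with $\tau$ uniform on $\{1,\dots,T\}$. By Fatou's lemma, every limit point of $(\lambda_T)$ is a timetable for $f$. On the constant sequence $w\in W$, with $c_t=0$, the controller's mean reward per round is at most $\mathbb E_{\lambda_T}v(w,R)$. Theorem 1(b) completes the proof. □

For learning, we use a standard result [15], [16, Ch. 19]. Suppose that mean rewards are linear in known $p$-dimensional features, that the features and the parameter have known constant norm bounds, and that the noise is conditionally 1-subgaussian. Then, for arbitrary time-varying action sets, LinUCB has expected regret $O(p\sqrt T\log T)$ against the best available action in each round.

**Theorem 2.** Assume the parity condition, and let $f\in\mathcal C$ with $Lf$ integral. RTSC has the following properties.

(a) Under any decision rule, each $s$ is green at least $Lf_s$ times in every $L$ consecutive rounds. If $f_s>0$, it is never red for more than $L(1-f_s)$ consecutive rounds.

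(b) Suppose that rewards satisfy (1) and the linear model above, with contexts fixed in advance. With LinUCB in Step 5, the regret against the benchmark (2) is $O(p\sqrt T\log T)$.

(c) Let vehicle queues evolve by $q(t+1)=[q(t)-g(t)]^++A(t)$. Here $g(t)$ indicates the green movements, and the arrivals $A(t)$ are bounded and i.i.d. with mean $\gamma$. Let Step 5 maximize $q(t)\cdot g(t)$. If some $x\in\mathcal C$ satisfies $x\ge f$ and $x\ge\gamma+\varepsilon\mathbf 1$ with $\varepsilon>0$, then the time-averaged expected queue lengths are bounded.

*Proof.* All arc endpoints are multiples of $1/L$. The reservations in any $L$ consecutive rounds therefore have exactly the distribution of the timetable. Since each $T_s$ is one arc, (a) follows.

For (b), condition on $U$ and apply the LinUCB bound to the action sets $\{a:a\supseteq R_t\}$. The expected reward is at least

$$\sum_{t\le T}\big(c_t+\mathbb E\,v(w_t,R_t)\big)-O(p\sqrt T\log T).$$

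Each $R_t$ follows the timetable and $w_t$ is fixed, so $\mathbb E\,v(w_t,R_t)=V(w_t,f)$.

For (c), we use the drift argument of [6]. One has

$$\|q(t+1)\|^2-\|q(t)\|^2\le O(1)+2q(t)\cdot(A(t)-g(t)).$$

Consider a block of $L$ rounds starting in state $q$. Queues change by a bounded amount within the block, so

$$\sum_t q(t)\cdot g(t)\ge\sum_t v(q,R_t)-O(1)=LV(q,f)-O(1).$$

Since $V(q,f)\ge q\cdot(\gamma+\varepsilon\mathbf 1)$, the expected drift over the block is at most $O(1)-2L\varepsilon\|q\|_1$. Summing over blocks proves the claim. □

Part (b) has no linear term and permits $f$ on the boundary of $\mathcal C$. Part (c) covers traffic that reacts to the controller. Its hypothesis is necessary apart from $\varepsilon$, because the limiting mean service rates of any fair, stable controller lie in $\mathcal C$ and dominate both $f$ and $\gamma$.

### 5.3 The Price of a Timetable

Let $\rho(\mathcal A)$ be the largest $\rho$ such that every $f\in\mathcal C$ has a timetable with $\mathbb E\,v(w,R)\ge\rho V(w,f)$ for all $w\ge0$.

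**Theorem 3.** Every phase set has $\rho\ge1/n$. For infinitely many $n$, some phase set has $\rho\le(1+o(1))/n$. For infinitely many $n$, some conflict-determined phase set with a perfect conflict graph has $\rho\le(2+o(1))/n$.

*Proof.* Let $e_s$ be the indicator of $s$. For each $s$, choose a timetable that reserves $s$ with probability $V(e_s,f)$, and mix these $n$ timetables uniformly. Then

$$\mathbb E\,v(w,R)\ge\mathbb E\,w(R)\ge\frac1n\sum_sw_sV(e_s,f)\ge\frac1nV(w,f).$$

For the upper bounds, take movements $y_i^0,y_i^1$ for $1\le i\le k$ and $u_z$ for $z\in\{0,1\}^k$. The phases are

$$a_z=\{y_1^{z_1},\dots,y_k^{z_k},u_z\}.$$

They are exactly the maximal stable sets of their conflict graph. That graph is perfect, because its vertices split into a clique and a disjoint union of cliques [17].

Put $f=1/2$ on all $y_i^b$ and zero elsewhere. Averaging $a_z$ with the complementary phase $a_{\bar z}$ gives $V(e_{u_z},f)\ge1/2$. Every timetable almost surely reserves exactly one of $y_i^0,y_i^1$ for each $i$, which leaves only one phase available. Thus $\sum_z\mathbb E\,v(e_{u_z},R)\le1$, and $\rho\le2^{1-k}$ with $n=2^k+2k$.

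Finally, identify $u_z$ with $u_{\bar z}$ in all phases. The same average now gives $V(e_{u_z},f)=1$, while only one of the $2^{k-1}$ merged movements is available at a time. Hence $\rho\le2^{1-k}$ with $n=2^{k-1}+2k$. □

### 5.4 Rising Requirements

An *incremental rule* receives requirements $f^1\le f^2\le\cdots$ in $\mathcal C$, one at a time. It must answer each with a plan that extends the previous plan.

**Theorem 4.** An incremental rule exists if and only if $\mathcal A$ is conflict-determined and $G$ is a parity graph with no induced bull.

*Proof.* An incremental rule gives lossless timetables by Lemma 1, so Theorem 1 forces the parity condition.

Suppose that $G$ has an induced bull with triangle $b_1b_2c$ and pendant edges $b_is_i$. First require $1/2$ on $s_1$ and $s_2$. The next requirement could be $1/2$ on the whole path $s_1b_1b_2s_2$, so $T_{s_1}$ and $T_{s_2}$ must be disjoint. Instead, add a requirement of $1/2$ on $c$. The third requirement could add $1/2$ on either $b_i$, which is possible only if $T_c=T_{s_i}$. This cannot hold for both $i$.

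Conversely, assume the stated conditions. Since the net contains a bull, the parity condition holds. We build an incremental rule satisfying (3) at every node. A leaf uses $[0,x_s)$ for the current requirement $x$. A bipartite node applies the fixed reflections of Lemma 3.

At a clique node, all children are shallow by Lemma 2, so child $i$ uses only $[0,\kappa_i)$. When requirements rise, translate the new intervals $[\kappa_i^{\rm old},\kappa_i^{\rm new})$ to consecutive intervals starting at $\sum_i\kappa_i^{\rm old}$. Keep all earlier translations. The children then occupy disjoint parts of $[0,\sum_i\kappa_i^{\rm new})$, and no reservation moves. □

If all requirements are multiples of $1/L$, so are all endpoints in this construction. Moreover, every vector used in the impossibility arguments of Theorems 1 and 4 is an average of two compatible sets, so those arguments apply with two colors. Consequently, *the graphs on which, for every known $L$, every $L$-colorable request sequence can be multicolored online with $L$ colors are exactly the bull-free parity graphs.* This extends the bipartite result of [9] to the largest possible class.

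## 6 Evaluation on the Eight-Phase Intersection

We evaluate the standard four-way intersection analytically and report no simulations. Write NT and NL for the through and left movements from the north, and similarly for the other approaches. Right turns are isolated in $G$ and can be ignored.

The north–south phases are {NT, ST}, {NL, SL}, {NT, NL} and {ST, SL}, and there are four analogous east–west phases. The conflict graph is the join of two copies of two disjoint edges. It has no induced four-vertex path, so it is a parity graph with neither a bull nor a net. All of its stable sets are compatible. Theorems 1(a), 2 and 4 therefore apply.

For example, let NT require $3/10$ and every other movement $1/10$. One output of RTSC is:

| Round | 1 | 2 | 3 | 4 | 5–8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| Reserved | NT, ST | NT, NL | NT | SL | none | EL, WL | ET, WT |

**Any ninth two-movement phase destroys the parity condition.** The eight compatible pairs form two disjoint 4-cycles. A new pair within one cycle creates three pairwise compatible movements that lie in no phase. A new pair between the cycles creates an induced path $p_1p_2p_3p_4p_5$ of compatible pairs. In the conflict graph, $p_2p_5p_3$ and $p_2p_4p_1p_3$ are then induced paths of different parity.

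**Additivity is needed.** Require $1/2$ on NT and ST, and let $\beta$ be the probability that both are reserved. The probability that neither is reserved is at most $\beta$. If only {NL, SL} has reward 1, a timetable earns at most $\beta$ against a benchmark of $1/2$. If only {NT, NL} and {ST, SL} have reward 1, it earns at most $1-\beta$ against a benchmark of 1. Thus arbitrary phase rewards rule out a lossless timetable even at this intersection.

## 7 Conclusion

For nonnegative additive rewards, all feasible minimum green fractions can be reserved in advance at no cost exactly when the compatible sets are the stable sets of a net-free parity graph. Excluding the bull as well characterizes the intersections where reservations can grow without being rearranged. The fairness guarantee of RTSC holds whatever neighboring intersections do. Our regret and throughput results concern a single intersection and do not address the game between intersections studied in [1].
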